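# Approximating Tours through Disjoint Connected Neighborhoods in Minor-Free Graphs and in the Plane with a Quasi-polynomial Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neighborhood tour of an edge-weighted graph is a closed walk that meets each of $k$ given vertex sets. When the sets are the edges, it is a tour cover. Its geometric analogue is the traveling salesman problem with neighborhoods. For that problem, Mitchell obtained a constant approximation factor for disjoint connected regions of the plane, and Dumitrescu and Tóth obtained one for arbitrary disks. In this paper, we reach the factor $1+\varepsilon$, for every fixed $\varepsilon>0$, in deterministic quasi-polynomial time. The algorithm applies to disjoint connected sets and to metric balls in graphs excluding a fixed minor, and to non-piercing connected sets in planar graphs. As a consequence, it applies in the Euclidean plane to disjoint connected polygonal regions of any shape and to disks with any radii and overlaps. The same results hold for trees in place of tours.

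## 1 Introduction

Consider a connected graph $G=(V,E)$ with $n$ vertices and nonnegative rational edge weights $c$, together with a family $\mathcal N$ of $k$ nonempty vertex sets, called *neighborhoods*. A *neighborhood tour* is a walk such that

1. every $N\in\mathcal N$ contains a vertex of the walk,
2. the walk is closed (a single vertex is allowed).

We look for a neighborhood tour of minimum weight. Asking for a tree instead gives the *group Steiner tree problem*.

The case $\mathcal N=E$ is the tour cover problem of Arkin, Halldórsson and Hassin [3], for which Könemann et al. [16] gave a 3-approximation. Nguyen [20] obtained the factor 3.5 from a compact linear program. His last step routes a tour through disjoint connected subgraphs, by shrinking them and then paying twice for their edges. This works because their total weight is at most the optimum. We ask what can be done when the connected sets are given in the input and may be far heavier than the optimal tour.

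In general graphs, this question contains the whole group Steiner problem: give each group private pendant copies of its vertices at weight zero, and join the copies by very heavy edges. That problem has a polylogarithmic approximation [13], and a polylogarithmic loss is unavoidable unless NP has quasi-polynomial Las Vegas algorithms [15]. Approximation schemes are known in special cases. Bateni et al. [7] gave a polynomial one for planar graphs in which each group lies on a face. Cohen-Addad [9] gave a quasi-polynomial one for ordinary Steiner trees in minor-free graphs.

The geometric problem goes back to Arkin and Hassin [4]. It has approximation schemes for disjoint unit disks [10] and for fat regions under disjointness conditions [8], [18], [26]. It is APX-hard for connected regions that may cross [25]. For disjoint connected regions of arbitrary shape [19] and for arbitrary disks [11], constant factors are known in polynomial time. To our knowledge, no approximation scheme was known for either class, even in quasi-polynomial time.

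In this paper, we give a deterministic $(1+\varepsilon)$-approximation, for tours and for trees, in each of the following cases. The integer $h$ is fixed.

- **(i)** $G$ has no $K_h$ minor, and the neighborhoods are connected and pairwise disjoint.
- **(ii)** $G$ has no $K_h$ minor, and each neighborhood is a ball $N=\{v: d_\ell(a_N,v)\le r_N\}$ with given center and radius. Here $\ell$ is a given positive length function on $E$, which may be unrelated to $c$.
- **(iii)** $G$ is planar, and the neighborhoods are *non-piercing*: all the sets $N$ and $N\setminus N'$, for $N,N'\in\mathcal N$, are connected.

The running time is $n^{O(\varepsilon^{-2}\log^2 n\log^3 k)}$ times a polynomial in the input size (Theorem 1). From (iii) we derive a quasi-polynomial scheme for non-piercing regions of the Euclidean plane built from triangles and disks (Theorem 2). Hence none of these problems is APX-hard, unless NP has quasi-polynomial time algorithms. We do not obtain polynomial time, and we do not improve the factor for tour cover in general graphs.

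The main idea is to guess a few vertices of an optimal solution, so that small balls around them contain the whole solution. We then find a separator made of few paths and buy their short parts inside these balls. The remaining parts may be very long. They are routed so that the neighborhoods they cut are served at little further cost.

Several ingredients are borrowed. Buying a light separator and recording connectivity and parity along it comes from Arora et al. [5]. Recursion on guessed separators is used by Adamaszek, Har-Peled and Wiese [1]. Our separators are a form of the Voronoi separators of Marx and Pilipczuk [17], proved with arguments of Eppstein [12] and Grohe [14]. The sampling in Lemma 4 follows Pilipczuk, van Leeuwen and Wiese [21]. Lemmas 5 and 6 are versions of the support theorems of Raman and Ray [22] and Raman and Singh [23], and we include short proofs of the forms we need.

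We use the following notation. Distances for $c$ and $\ell$ are written $d_c$ and $d_\ell$. A vertex set is *connected* if it is empty or induces a connected subgraph. Edge sets may have multiplicities, and $+$ adds them. Each tree of a rooted forest has one root, and the *root path* of a vertex joins it to its root. Given nonnegative vertex weights, a set $S$ is *balanced* if every component left by its removal has at most half of the total weight. Recall that every tree decomposition has a balanced bag.

Section 2 gives the first two steps of the algorithm, analyzes the partitions that they produce, and ends with the last step and the approximation factor. Section 3 treats regions of the plane.

## 2 A $(1+\varepsilon)$-Approximation Algorithm

Case (i) is contained in case (ii). Indeed, give length 1 to the edges inside a neighborhood and length $n$ to all other edges. Each neighborhood is then the ball of radius $n-1$ around any of its vertices. So we consider only (ii) and (iii).

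We describe the algorithm for tours. For trees, it suffices to ignore every statement about parity.

### 2.1 First Two Steps of the Algorithm

A *subproblem* is a pair $(\mathcal A,U)$, where $\mathcal A\subseteq\mathcal N$ and $U\subseteq V$ is a nonempty set of *terminals*. For an edge multiset $F$, let $V(F)$ consist of $U$ and the ends of the edges of $F$. We call $F$ a *partial solution* if

- $V(F)$ meets every member of $\mathcal A$,
- every component of $(V(F),F)$ contains a terminal,
- every vertex of odd degree is a terminal.

The *signature* of $F$ consists of its set of odd vertices and the partition of $U$ induced by its components. A partial solution $F'$ *dominates* $F$ if it has the same odd vertices and joins every two terminals that $F$ joins.

The algorithm is recursive. A call on $(\mathcal A,U)$ returns a table holding, for each signature, the lightest partial solution that the call has found.

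Assume $n,k\ge2$ and $0<\varepsilon\le1$. Let $\kappa\ge1$ be an integer, depending only on $h$, for which Lemma 1 in the plane and Lemma 2 below hold. Put
$$D=\lceil\log_{3/2}k\rceil,\qquad t=5s\lceil\ln n\rceil,\qquad q=\lceil\kappa\sqrt t\,\rceil,$$
where $s$ is the least positive integer such that
$$s\ge 16\,qD/\varepsilon. \tag{1}$$
Then $s=O(\varepsilon^{-2}D^2\log n)$ and $t=O(\varepsilon^{-2}D^2\log^2n)$.

**Step 1.** If $|\mathcal A|\le1$, fix one $c$-shortest path for each pair of vertices. Try every sum of at most $3(|U|+1)$ of these paths, record those that are partial solutions, and return the table.

**Step 2.** Otherwise, build a list of partitions of $\mathcal A$ as follows. Try every $A\subseteq V$ with $|A|\le\kappa$ (only $A=\emptyset$ in case (iii)), every $Z\subseteq V\setminus A$ with $|Z|\le t$, and every $\rho\ge0$. With distances taken in $G-A$, put
$$W=\{v: d_c(v,Z)\le\rho\}.$$
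At most $n$ values of $\rho$ need to be tried. Fix a forest $T$ on $W$ with root set $Z$, whose root paths are $c$-shortest paths to $Z$ in $G-A$.

- *In case (ii),* extend $T$ by a forest of $\ell$-shortest paths to $W$ in $G-A$, from all other vertices that can reach $W$. Try as $S$ every union of $A$ with at most $q$ root paths of $T$, and every union of $A$ with one component of $G-A$. Put $\Gamma=G-S$. A member of $\mathcal A$ whose center is outside $S$ is *attached* to the component of $\Gamma$ containing its center.
- *In case (iii),* try as $S$ every union of at most $q$ root paths of $T$. Obtain $\Gamma$ from $G[W\setminus S]$ by making $N\cap W$ a clique for every $N\in\mathcal A$ that misses $S$. If this clique is nonempty, $N$ is *attached* to the component of $\Gamma$ containing it.

The neighborhoods attached to one component form a *block*. Every other member of $\mathcal A$ is a block by itself. If no block has more than $|\mathcal A|/2$ members, merge the blocks into two families $\mathcal A_1,\mathcal A_2$ of size at most $2|\mathcal A|/3$, and add this partition to the list.

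The merging is always possible. If some block has at least $|\mathcal A|/3$ members, take it as $\mathcal A_1$. Otherwise, add blocks to $\mathcal A_1$ until it reaches this size.

We say that a partition $(\mathcal A_1,\mathcal A_2)$ *splits* a partial solution $F$ if there are a decomposition $F=F_1+F_2$, a set $R\subseteq V(F)$ with $|R|\le2q$, and a subgraph $\Phi$ of $G$ containing $U\cup R$, such that:

- **(S1)** every component of $\Phi$ meets $U\cup R$, and $c(\Phi)\le 2q\,c(F)/s$;
- **(S2)** every vertex incident with both $F_1$ and $F_2$ belongs to $\Phi$;
- **(S3)** every $N\in\mathcal A_i$ contains a vertex of $\Phi$ or an end of an edge of $F_i$.

We will show that every partial solution is split by some partition in the list. The algorithm never needs to know $\Phi$.

### 2.2 Separators Made of Root Paths

**Lemma 1.** *Let $H$ be embedded in a surface of Euler genus $g$, and let $T$ be a spanning forest of $H$ with at most $t$ roots, where $t\ge1$. Then $H$ has a tree decomposition in which every bag is a union of at most $\kappa_g\sqrt t$ root paths. The constant $\kappa_g$ depends only on $g$.*

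*Proof.* By adding edges, possibly loops or parallel edges, we may assume that every face is a disc with at most three corners. Let $Q$ be the spanning subgraph of the dual formed by the edges dual to $E(H)\setminus E(T)$. A forest does not separate the surface, so $Q$ is connected. By Euler's formula,
$$|E(Q)|-|V(Q)|+1\le t+g-1.$$
Repeatedly deleting leaves and suppressing vertices of degree two therefore leaves at most $2(t+g)$ vertices. A graph with $m$ vertices on a fixed surface has treewidth $O(\sqrt m)$ [2]. Undoing the reductions cannot raise the treewidth above the maximum of its value and 2. Thus $Q$ has a tree decomposition of width $O(\sqrt t)$.

In each bag, replace every face by the root paths of its corners. Every edge of $H$ lies on a face, so its ends share a bag. A vertex $v$ occurs in exactly the bags that contained a face of $Q_v$, the set of faces incident with $v$ or with a descendant of $v$. It remains to show that $Q_v$ is connected in $Q$.

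We use induction from the leaves. Go around $v$, starting just after its parent edge if it has one. Two consecutive faces are separated either by an edge outside $T$ or by the edge to a child $u$. In the first case they are adjacent in $Q$. In the second, both lie in the connected set $Q_u$. Since each such $Q_u$ contains a face at $v$, the set $Q_v$ is connected. $\square$

For minor-free graphs we use the structure theorem of Robertson and Seymour [24] (see also [14]). The *torso* of a bag is the subgraph that it induces, with its intersection with each adjacent bag made a clique. The theorem gives, for every $h$, a number $\gamma\ge1$ such that every $K_h$-minor-free graph has a tree decomposition of the following kind. Adjacent bags share at most $\gamma$ vertices. Every torso $H$ has a set $A$ of at most $\gamma$ vertices such that $H-A=H_0\cup H_1\cup\dots\cup H_p$, where $p\le\gamma$ and:

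- $H_0$ is embedded in a surface of Euler genus at most $\gamma$, and $H_1,\dots,H_p$ are pairwise disjoint;
- for $i\ge1$, the vertices $x_1,\dots,x_m$ common to $H_i$ and $H_0$ lie in this order on the boundary of a disc whose interior avoids $H_0$, and these discs are disjoint;
- $H_i$ has a path decomposition $B_1,\dots,B_m$ with $x_j\in B_j$ and $|B_j|\le\gamma$.

We call the vertices $x_j$ *boundary vertices*.

**Lemma 2.** *There is a constant $\kappa$, depending only on $h$, such that every vertex-weighted $K_h$-minor-free graph $G$ has a set $A$ of at most $\kappa$ vertices with the following property. Let $C$ be a component of $G-A$ with more than half of the weight, and let $T$ be any spanning forest of $C$ with at most $t$ roots. Then the union of $A$ with at most $\kappa\sqrt t$ suitable root paths of $T$ is balanced.*

*Proof.* Take a balanced bag $Y$ of the above decomposition, with torso $H$ and set $A$. The neighbors of any component of $G-Y$ form a clique of $H$ of size at most $\gamma$.

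Delete from $H_0$ the vertices that are neither in $C$ nor boundary vertices. In each disc, draw the path $x_1\dots x_m$ and a new vertex adjacent to all the $x_j$. Call the resulting embedded graph $H'$.

We define a spanning forest $T'$ of $H'$. Each new vertex is a root, and the boundary vertices of its disc are its children. For any other vertex $v$, let $v'$ be the next vertex of $Y$ on its root path in $T$. If $v'$ exists, then $vv'$ is an edge of $H-A$. It belongs to $H_0$, because $v$ is not a boundary vertex, and we make $v'$ the parent of $v$. If $v'$ does not exist, we make $v$ a root. In that case $v$ is a root of $T$, or a neighbor of a component of $G-Y$ that contains a root of $T$. Hence $T'$ has $O(t)$ roots.

Apply Lemma 1 to $H'$ and $T'$. In every bag, replace each boundary vertex $x_j$ by $B_j$, and then keep only the vertices of $C$. The $x_j$ whose sets $B_j$ contain a given vertex form a path in $H'$. The result is therefore a tree decomposition of $H[Y\cap C]$. A root path of $T'$ has at most one boundary vertex, and its other vertices in $C$ lie on one root path of $T$. So each bag is covered by $O(\sqrt t)$ root paths of $T$.

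Assign the weight of each vertex of $Y\cap C$ to a bag containing it. Assign the weight of each component of $G-Y$ lying in $C$ to a bag containing the clique of its neighbors in $C$. Choose a bag $X$ such that every branch of the decomposition tree at $X$ has at most half of the assigned weight. A component of $C-X$ is either a component of $G-Y$, or has all its weight assigned within one branch. The other components of $G-A$ have less than half of the weight. Thus $A\cup X$ is balanced, and so is the union of $A$ with the root paths covering $X$. $\square$

### 2.3 Analysis on the Quality of the List for Balls

**Lemma 3.** *Let a multigraph have total edge weight at most $s\rho$, and let a vertex set $Z$ meet each of its components. After adding at most $2s$ vertices to $Z$, every vertex is within distance $\rho$ of $Z$.*

*Proof.* While some vertex is at distance more than $\rho$ from $Z$, add it. Nothing is added if $\rho=0$. Otherwise, view the edges as segments. The open balls of radius $\rho/2$ around the added vertices are disjoint, and each contains a length of at least $\rho/2$. $\square$

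In both cases, we will decompose $F$ by the following *coloring rule*. Color each component of $\Gamma$ with the index $i$ of the family $\mathcal A_i$ that receives its block, or with 1 if nothing is attached to it. Put an edge of $F$ in $F_2$ if it has an end of color 2, and in $F_1$ otherwise. Provided that $V(F)\subseteq S\cup V(\Gamma)$, a vertex of color $i$ has all its edges of $F$ in $F_i$.

**Lemma 4.** *In case (ii), if $|\mathcal A|\ge2$, every partial solution $F$ is split by a partition in the list.*

*Proof.* Weight each vertex by the number of members of $\mathcal A$ centered at it, and take $A$ from Lemma 2. Call a component of $G-A$ *heavy* if it has more than half of the weight. Put $\rho=c(F)/s$, and write $d'$ for the $\ell$-distance in $G-A$.

*Choice of $Z$.* A *piece* is a component of $(V(F),F)-A$. Its *cost* is the total weight of the edges of $F$ with an end in it. The costs sum to at most $c(F)$. A piece is *large* if its cost exceeds $\rho$, and *small* otherwise. There are at most $s$ large pieces. By Lemma 3, we can put at most $3s$ of their vertices in $Z$ so that $W$ contains all of them.

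For $v\notin A$ and $r\ge0$, consider the set of small pieces within $d'$-distance $r$ of $v$. We claim that at most $s\lceil\ln n\rceil$ small pieces can be selected so that every such set of total cost more than $\rho$ contains a selected piece. It suffices to consider the smallest such set for each $v$. If there is any, draw $s\lceil\ln n\rceil$ small pieces independently, with probabilities proportional to their costs. Each of the at most $n$ sets is missed with probability less than
$$(1-1/s)^{s\lceil\ln n\rceil}\le 1/n.$$
This proves the claim.

Add one vertex of each selected piece to $Z$, so that these pieces also lie in $W$. If a heavy component exists and meets $V(F)$, add one vertex of this intersection. Then $Z\subseteq V(F)$ and $|Z|\le t$. Let $\mathcal C(v)$ be the set of pieces whose $d'$-distance from $v$ is less than $d'(v,W)$. These pieces are small and unselected, so
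$$\text{the total cost of }\mathcal C(v)\text{ is at most }\rho. \tag{2}$$

*Choice of $S$.* If no component is heavy, put $S=A$. If the heavy component misses $V(F)$, let $S$ be its union with $A$. Otherwise the forest $T$ of Step 2 spans the heavy component. Lemma 2 then gives at most $q$ vertices $v_j$ whose root paths form, with $A$, a balanced set $S$. In all three situations, $S$ is balanced and is tried in Step 2. It therefore yields a partition in the list.

*Choice of $\Phi$.* For $x\in A$, let $\hat x$ be a vertex of $V(F)$ nearest to $x$ for $d_\ell$ in $G$. Thus $\hat x=x$ if $x\in V(F)$. On the root path of $v_j$, let $b_j$ be the first vertex in $W$ and let $z_j$ be the root. Let $R$ consist of the $\hat x$ and the $z_j$, so that $|R|\le\kappa+q\le2q$. Let $\Phi$ consist of the vertices $U\cup R$ and, for each $j$, of

- the root path of $b_j$,
- the pieces in $\mathcal C(v_j)$, with all their incident edges of $F$.

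Each $j$ contributes weight at most $2\rho$, by (2). Every piece contains a terminal or is joined by an edge of $F$ to $A\cap V(F)\subseteq R$. Hence (S1) holds.

The other two conditions follow from one claim.

*Claim. Let $a\in V$ and $y\in V(F)$. If an $\ell$-shortest path $P$ from $a$ to $y$ in $G$ meets $S$, then $\Phi$ has a vertex within $\ell$-distance $d_\ell(a,y)$ of $a$.*

If $P$ contains some $x\in A$, then $\hat x$ is such a vertex. Otherwise $P$ lies in a component of $G-A$ that meets $V(F)$. So $P$ contains a vertex $u$ of the root path of some $v_j$. If $u\in W$, then $u$ itself belongs to $\Phi$. If not, $u$ lies on a $d'$-shortest path from $v_j$ to $b_j$. When $d'(u,b_j)\le d'(u,y)$, the vertex $b_j$ is close enough to $a$. In the remaining situation,
$$d'(v_j,y)<d'(v_j,u)+d'(u,b_j)=d'(v_j,W).$$
Then the piece containing $y$ is in $\mathcal C(v_j)$, and $y$ belongs to $\Phi$. This proves the claim.

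Define $F_1,F_2$ by the coloring rule. Since $\ell$ is positive, the claim with $a=y$ gives $S\cap V(F)\subseteq V(\Phi)$, and (S2) follows. Finally, let $N\in\mathcal A_i$, and take an $\ell$-shortest path from $a_N$ to a vertex $y\in N\cap V(F)$. If it meets $S$, the claim shows that $\Phi$ meets $N$. Otherwise $y$ has color $i$, so it is a terminal or an end of an edge of $F_i$. Hence (S3) holds. $\square$

### 2.4 Analysis on the Quality of the List for Non-piercing Sets

Here we first replace the part of $G$ outside $W$ by new edges, keeping the graph planar and the neighborhoods connected. These edges serve only in the analysis.

Two sets $P,Q\subseteq\{1,\dots,m\}$ *alternate* if four increasing integers belong in turn to $P\setminus Q$ and $Q\setminus P$, starting with either set.

**Lemma 5.** *Place the points $1,\dots,m$ in order on a circle, and consider a family of subsets of which no two alternate. There is a set of non-crossing chords in which every member of the family is connected.*

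*Proof.* Say that $P$ *skips* $j$ if $j\notin P$ and $P$ has both an element smaller than $j$ and an element larger than $j$. Call $j$ *inner* if $1<j<m$. We first show, by induction on $m\ge3$, that if no member contains both $1$ and $m$, then some inner point is not skipped.

This is clear for $m=3$. Let $m\ge4$, and suppose that every inner point is skipped. Delete an inner point $i$ from the ground set and from all members. By induction, some inner point $f(i)\ne i$ is no longer skipped. So any member skipping $f(i)$ has $i$ as its only element on that side of $f(i)$.

Since $f(2)>2$ and $f(m-1)<m-1$, there is an $i$ with $f(i)\ge i+1$ and $f(i+1)\le i$. Let $P$ skip $f(i)$ and let $Q$ skip $f(i+1)$. Then
$$P\cap[1,f(i)]=\{i\},\qquad Q\cap[f(i+1),m]=\{i+1\}.$$
The points $\min Q<i<i+1<\max P$ show that $P$ and $Q$ alternate, a contradiction.

We now prove the lemma by induction on $m$, the case $m\le2$ being trivial. Apply the above to the members that do not contain both $1$ and $m$. We obtain an inner point $j$ such that every member skipping $j$ contains both $1$ and $m$. Take the chords given by induction for the restrictions to $[1,j]$ and to $[j,m]$, and add the chord from $1$ to $m$. A member meeting both intervals contains $j$ or both ends of this chord, so it is connected. $\square$

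**Lemma 6.** *In case (iii), for every $W\subseteq V$ there is a planar graph $H$ on $W$ that contains $G[W]$ and in which $N\cap W$ is connected for every $N\in\mathcal N$.*

*Proof.* Consider two polygonal curves in the plane, neither passing through an end of the other. Their *parity* is the number of their crossings modulo 2, after a small generic perturbation. It is zero for two closed curves. It does not change under a deformation during which no end of one curve touches the other curve.

Draw $G$ in the plane, and regard each neighborhood as the drawing of the subgraph that it induces. We remove the vertices outside $W$ one at a time. We maintain a loopless plane multigraph in which each neighborhood is a connected subgraph, possibly empty and not necessarily induced, with the following property.

> $(*)$ A curve in $N$ with ends outside $N'$ and a curve in $N'$ with ends outside $N$ have parity zero.

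Initially, the first curve can be extended, without meeting $N'$, until its ends are vertices of $N\setminus N'$. It can then be closed up inside $G[N\setminus N']$. Treat the second curve symmetrically. No crossing is added, so $(*)$ holds.

Let $v\notin W$ have edges $e_1,\dots,e_m$ in cyclic order, with other ends $u_1,\dots,u_m$. Put $P_N=\{i:e_i\in N\}$. No two of these sets alternate. Otherwise, two curves through $v$ between midpoints of these edges would violate $(*)$.

Apply Lemma 5. For each chord $ij$ with $u_i\ne u_j$, draw a new edge from $u_i$ beside $e_i$, across a small disc around $v$, and beside $e_j$ to $u_j$. Then delete $v$. Since the chords do not cross, this can be done without crossings. Put the new edge in $N$ exactly when $i,j\in P_N$. Every neighborhood remains connected.

To check $(*)$, take two curves as in its statement. Suppose that an end of the curve in $N$ lies inside the new edge of a chord $ij$. This edge is not in $N'$, so one of $e_i,e_j$, say $e_i$, was not in $N'$. Slide the end along the new edge until it is beside the midpoint of $e_i$, where no edge of $N'$ runs. Treat the other ends in the same way. Now deform every new edge back onto its two old edges. No end touches the other curve during the deformation, and we obtain two curves to which the old property $(*)$ applies.

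No edge of $G[W]$ is ever removed. At the end, deleting parallel edges gives $H$. $\square$

**Lemma 7.** *In case (iii), if $|\mathcal A|\ge2$ and $|U|\le s$, every partial solution $F$ is split by a partition in the list.*

*Proof.* Put $\rho=c(F)/s$. By Lemma 3, we can extend $U$ to a set $Z\subseteq V(F)$ of at most $3s\le t$ vertices such that $V(F)\subseteq W$. Take $H$ from Lemma 6. The forest $T$ of Step 2 is a spanning forest of $H$.

Let each $N\in\mathcal A$ place a unit weight on one vertex of $N\cap W$. By Lemma 1, some union $S$ of at most $q$ root paths is balanced in $H$. If $N$ misses $S$, then $N\cap W$ lies in one component of $H-S$. Hence every component of $\Gamma$ lies in a component of $H-S$. So no block has more than $|\mathcal A|/2$ members, and $S$ yields a partition in the list.

Let $\Phi$ consist of these root paths and the vertices of $U$, and let $R$ be the set of their roots. Each path has weight at most $\rho$, which gives (S1). The coloring rule gives (S2), since $S\subseteq V(\Phi)$. A member of $\mathcal A_i$ either meets $S$ or meets $V(F)$ in a vertex of color $i$, which gives (S3). $\square$

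### 2.5 Last Step

**Step 3.** For every partition $(\mathcal A_1,\mathcal A_2)$ in the list and every $R\subseteq V$ with $|R|\le2q$, call the algorithm on $(\mathcal A_1,U\cup R)$ and on $(\mathcal A_2,U\cup R)$. Try every sum of one entry from each table, and record the sums that are partial solutions of $(\mathcal A,U)$. Return the table.

We run the algorithm on $(\mathcal N,\{u\})$ for every $u\in V$ and output the lightest entry found. This entry is connected and has at most one odd vertex, hence none. It is therefore the edge multiset of a neighborhood tour. For the tree problem, we output a spanning tree of it.

The recursion has depth at most $D$. By (1), every call has $|U|\le1+2qD\le s$, as Lemma 7 requires.

**Lemma 8.** *Consider a call on $(\mathcal A,U)$ with $|\mathcal A|\le(3/2)^d$, where $d\ge0$ is an integer. For every partial solution $F$, the returned table has an entry that dominates $F$ and has weight at most $(1+8q/s)^d\,c(F)$.*

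*Proof.* Suppose first that $|\mathcal A|\le1$. Obtain $U^+$ from $U$ by adding a vertex of $V(F)$ in the neighborhood, if there is one. Let $F^0$ be a minimal subforest of $F$ that joins the same pairs of $U^+$ as $F$. Let $Y$ consist of $U^+$ and the vertices of degree at least three in $F^0$. Then $|Y|\le2|U^+|$, and $F^0$ is a sum of at most $2|U^+|$ paths with ends in $Y$. The odd vertices of $F-F^0$ lie in $Y$, so $F-F^0$ contains at most $|U^+|$ edge-disjoint paths that pair them up. Replace each of these at most $3|U^+|$ paths by the fixed shortest path between its ends. The sum is a partial solution that dominates $F$, is no heavier, and is tried in Step 1.

Now let $|\mathcal A|\ge2$, and use induction on $d$. By Lemma 4 or Lemma 7, a partition in the list splits $F$. Take the corresponding $F_1,F_2,R,\Phi$, and put $U'=U\cup R$. Every component of $\Phi$ meets $U'$. So there is a set $J\subseteq E(\Phi)$ whose degrees have the same parity as those of $F_1$ at all vertices of $V(\Phi)\setminus U'$. Put
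$$F_i'=F_i+J+2\,(E(\Phi)\setminus J),\qquad i=1,2.$$

We check that $F_i'$ is a partial solution of $(\mathcal A_i,U')$. It meets the members of $\mathcal A_i$ by (S3). By (S2), a vertex outside $\Phi$ keeps all or none of its edges of $F$, so its degree is even. At a vertex of $V(\Phi)\setminus U'$, the degrees in $F_1$, $F_2$ and $J$ have the same parity, so its degree is even too. Finally, follow a path of $F$ from an end of an edge of $F_i$ towards $U$. It stays in $F_i$ until it reaches $\Phi$, and $\Phi$ leads on to $U'$.

By induction, the two recursive calls return entries $F_1'',F_2''$ that dominate $F_1',F_2'$. Their sum $F''$ satisfies
$$c(F'')\le(1+8q/s)^{d-1}\bigl(c(F)+4c(\Phi)\bigr)\le(1+8q/s)^d\,c(F).$$
It has the same odd vertices as $F_1'+F_2'$, hence the same as $F$.

Consider a path of $F$ between two vertices of $U'$, and cut it at the vertices of $\Phi$. By (S2), each segment lies in $F_1$ or in $F_2$. Each cut vertex is joined to a vertex of $U'$ by $\Phi$, which is contained in both $F_1'$ and $F_2'$. We thus obtain a sequence in $U'$, from one end of the path to the other, whose consecutive terms are joined in $F_1'$ or in $F_2'$. By domination, the two ends are joined in $F''$.

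Since $R\subseteq V(F)$, it follows that $F''$ joins every vertex of $R$ to $U$. So $F''$ is a partial solution of $(\mathcal A,U)$ that dominates $F$, and Step 3 tries it. $\square$

Denote by APX the weight of the output and by OPT the optimal weight.

**Theorem 1.** *Fix $h$, and let $0<\varepsilon\le1$. In each of the cases (i), (ii) and (iii), for tours and for trees,*
$$\mathrm{APX}\le(1+\varepsilon)\,\mathrm{OPT}.$$
*The algorithm is deterministic. Its running time is $n^{O(\varepsilon^{-2}\log^2n\log^3k)}$ times a polynomial in the input size.*

*Proof.* Let $u$ be a vertex of an optimal solution. This solution is a partial solution of $(\mathcal N,\{u\})$. By Lemma 8 and (1),
$$\mathrm{APX}\le\Bigl(1+\frac{\varepsilon}{2D}\Bigr)^D\mathrm{OPT}\le e^{\varepsilon/2}\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

Each call makes $n^{O(t)}$ recursive calls, so there are $n^{O(tD)}$ calls in all. A table has at most $(2n)^s$ entries. Hence each call tries $n^{O(t)}$ sets and sums, and spends polynomial time on each. Since $tD=O(\varepsilon^{-2}\log^2n\log^3k)$, the bound follows. $\square$

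## 3 Regions of the Euclidean Plane

A *region* is a nonempty connected subset of the plane, given as a finite union of closed triangles and closed disks with rational data. Triangles may degenerate to segments or points. A family of regions is *non-piercing* if $P\setminus Q$ is connected or empty for any two of its members. This holds for pairwise disjoint regions, and for every family of disks.

**Theorem 2.** *Let $P_1,\dots,P_k$ be non-piercing regions with total encoding length $M$, and let $0<\varepsilon\le1$. A closed curve meeting all the regions, of length at most $1+\varepsilon$ times the minimum, can be found deterministically in time $2^{O(\varepsilon^{-2}\log^6(M/\varepsilon))}$. The same holds for a tree meeting all the regions.*

*Proof.* We reduce to case (iii). We use the standard polynomial-time algorithms for semialgebraic sets in fixed dimension [6]. In particular, they give a sample point in every cell of an arrangement. The output may have algebraic coordinates.

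*Locating a good solution.* Let $r_0$ be the least radius of a disk meeting all the regions. If $r_0=0$, a single point is optimal. Otherwise $r_0\le\mathrm{OPT}\le2kr_0$. Compute a rational $L\in[2kr_0,4kr_0]$ and put $\eta=\varepsilon L/k^2$, taking $\varepsilon$ rational. Some optimal solution has straight edges and at most $2k$ vertices, among them points $p_i\in P_i$. Moving each vertex by $O(\eta)$ changes its length by $O(k\eta)=O(\varepsilon)\,\mathrm{OPT}$.

Let $\Lambda$ be the set of points of $\eta\mathbb Z^2$ of norm at most $2L$. Each $p_i-p_1$ is within $\eta$ of some $z_i\in\Lambda$. Take a sample point in every cell of the arrangement of the sets
$$\{x:\operatorname{dist}(x+z,P_i)\le\eta\},\qquad z\in\Lambda,\quad 1\le i\le k.$$
The sample point $x$ in the cell of $p_1$ satisfies $\operatorname{dist}(x+z_i,P_i)\le\eta$ for all $i$. Translate the optimal solution by $x-p_1$, and move the image of each $p_i$ by at most $2\eta$ into $P_i$. We obtain a solution of length $(1+O(\varepsilon))\,\mathrm{OPT}$ within distance $3L$ of $x$. We try all the sample points $x$.

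Consider the squares of the grid $\eta\mathbb Z^2$ within distance $3L$ of $x$. Take as *candidates* their corners, and one rational point from each nonempty intersection of such a square with a region. After moving the vertices once more, some solution of length $(1+O(\varepsilon))\,\mathrm{OPT}$ has only candidates as vertices, with a vertex in each region.

*Building the graph.* Take a box containing the regions and the candidates. Draw the boundaries of all the given triangles and disks, and all the segments between candidates. Add a vertical line through every vertex of this arrangement, and through the leftmost and rightmost points of every circle. This divides the box into polynomially many cells, each of which is a point, an open arc or an open topological disc. The closure of a cell is a union of cells, and so is each region.

Let $G$ have one vertex for each cell, with two cells adjacent when one lies in the closure of the other. This graph is planar, since each two-dimensional cell can be joined to the cells on its boundary inside itself. Let $N_i$ be the set of cells contained in $P_i$. A connected union of cells induces a connected subgraph of $G$. Hence the sets $N_i$ are non-piercing.

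Choose a point in every cell. Weight each edge of $G$ by the distance between its two points, rounded up to a rational by a factor of at most $1+\varepsilon$. A tour or tree in $G$ meeting all the $N_i$ then gives a solution in the plane of no greater length. Conversely, a segment between two candidates is a sequence of cells whose chosen points lie on it in order. So the optimum in $G$ is at most $(1+O(\varepsilon))\,\mathrm{OPT}$ for the right choice of $x$.

The number of graphs and their sizes are polynomial in $M/\varepsilon$. Applying Theorem 1 to each of them, with $\varepsilon$ reduced by a constant factor throughout, proves the theorem. $\square$
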